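\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the minimax optimality of weighted RED algorithms\\ with several black-box projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear inverse problems whose unknown lies in an intersection of possibly non-convex models. Each model is accessible only through a restricted Lipschitz projection, and its secants satisfy known quadratic inequalities, such as a restricted isometry property. These hypotheses define an error level through a convex program. When this level is finite, regularization by denoising (RED) with suitable matrix weights gets arbitrarily close to it at a linear rate. Under a strict feasibility condition, it is the exact minimax error: as the number of channels of the signal grows, any algorithm with a smaller worst-case error needs exponentially many calls to the projections. We deduce the recovery threshold for inpainting with overlapping incoherent patches, and the optimal error for multiscale priors. We also give a model that RED recovers from five samples using local projections, while in large dimension projected gradient descent is not globally convergent for any step size and any projection with bounded restricted Lipschitz constant. This answers a question of Traonmilin and Aujol.
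\end{abstract}

\section{Introduction}

Our goal is to estimate an element $\hat x$ of a model set $\Sigma\subset\bR^N$ from
\begin{equation}
y=A\hat x+e,\qquad A\in\bR^{m\times N},\quad \|e\|\le\sigma .
\end{equation}
In plug-and-play methods, $\Sigma$ is known through a denoiser. In \cite{TAG}, this denoiser is described as a map $P:\bR^N\to\Sigma$ with a restricted Lipschitz constant $\beta$. If $\mu A^TA$ has restricted isometry constant (RIC) $\delta$ and $\delta\beta<1$, then generalized projected gradient descent (GPGD),
\begin{equation}\label{eq:GPGD}
x_{n+1}=P(x_n)-\mu A^T(AP(x_n)-y),
\end{equation}
converges with rate $\delta\beta$. A widely used alternative is regularization by denoising (RED) \cite{REM},
\begin{equation}\label{eq:RED1}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-P(x_n)).
\end{equation}
Traonmilin and Aujol \cite{TA} analysed a variant of \eqref{eq:RED1} and found guarantees weaker than those of GPGD. They asked for a theoretical set-up in which RED would be the better choice.

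We give a set-up in which RED is, in the worst case, as accurate as any efficient algorithm. It rests on the fact that RED can add priors together. Suppose that
\begin{equation}\label{eq:model}
\Sigma=\{x: L_jx\in\Sigma_j \text{ for } j=1,\dots,J\},
\end{equation}
where the linear maps $L_j$ extract, for instance, patches, slices or low resolution versions of $x$. We have a restricted Lipschitz projection $P_j$ onto each $\Sigma_j$, but none onto $\Sigma$. With positive semidefinite weights $\Lambda_j$, RED becomes
\begin{equation}\label{eq:RED}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\sum_{j=1}^J L_j^T\Lambda_j\big(L_jx_n-P_j(L_jx_n)\big).
\end{equation}
From $A$, the $L_j$ and the hypotheses on the priors, we define an error level $\cE$ and a number $r^*$. The latter replaces $\delta\beta$. We prove the following.
\begin{itemize}
\item If $\cE<\infty$, then \eqref{eq:RED} with suitable weights reaches any error larger than $\cE$ at a linear rate, from any initialization (Theorem~\ref{th:RED}).
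\item Under a strict feasibility condition, no algorithm guarantees an error smaller than $\cE$ unless its number of calls to the $P_j$ is exponential in the number of channels of the signal (Theorem~\ref{th:lower}).
\item If $r^*<1$, the fixed-point form of RED can be tuned to converge at any rate larger than $r^*$ (Theorem~\ref{th:FP}). If $r^*>1$, any error guarantee requires exponentially many calls.
\item If the condition $\delta\beta<1$ holds locally, one prior after another, scalar weights suffice for stable recovery (Theorem~\ref{th:scalar}). This covers problems with $m\ll N$ on which GPGD fails (Section~\ref{sec:GPGD}).
\end{itemize}
Optimality is meant over all models and projections that satisfy the hypotheses. The weights are computed from these hypotheses.

Convergence of RED-type schemes is known for demicontractive denoisers \cite{CEM} and, to critical points, for gradient denoisers \cite{HLP}. Recovery guarantees for one globally Lipschitz denoiser are given in \cite{LAWK}. Several priors are combined in patch-based restoration \cite{WSI,ZW}, in consensus equilibrium \cite{BCSB} and, recently, in \cite{QTBLS}. We know of no earlier recovery threshold or minimax result for several restricted Lipschitz projections.

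Our tools have a history. Quadratic regularization is minimax optimal for a known ellipsoidal model \cite{MM}. Certifying an iteration by quadratic constraints comes from robust control \cite{LRP}, where such certificates are known to become exact in infinite dimension \cite{MT}. Our lower bound is an oracle argument in the sense of \cite{NY}. Adversarial approximate projections were used against iterative hard thresholding in \cite{HIS}.

\section{Notations}

Signals are matrices $x\in\bR^{N\times d}$ whose $d$ columns are called channels. The usual case is $d=1$. A row may also stand for a hyperspectral pixel, a block of pixels or a frequency band. We write $\|\cdot\|$ and $\ls\cdot,\cdot\rs$ for the Frobenius norm and inner product, and $\succeq$ for the positive semidefinite order.

\begin{definition}[Set-up]
A set-up consists of $A\in\bR^{m\times N}$, $\sigma\ge0$ and, for $j=1,\dots,J$, a matrix $L_j\in\bR^{N_j\times N}$, a closed convex cone $\cY_j\ni0$ of positive semidefinite $N_j\times N_j$ matrices, and numbers $\beta_j\ge1$, $\eta_j\ge0$.
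\end{definition}

\begin{definition}[Instance]
An instance with $d$ channels consists of sets $\Sigma_j\subset\bR^{N_j\times d}$, maps $P_j:\bR^{N_j\times d}\to\Sigma_j$, a signal $\hat x$ in the set \eqref{eq:model} and observations $y=A\hat x+e$ with $\|e\|\le\sigma$, such that
\begin{align}
vv^T&\in\cY_j &&\text{for all } v\in\Sigma_j-\Sigma_j,\label{eq:H1}\\
\|P_j(z)-x\|^2&\le\beta_j^2\|z-x\|^2+\eta_j^2 &&\text{for all } z \text{ and all } x\in\Sigma_j.\label{eq:H2}
\end{align}
\end{definition}

For $\eta_j=0$, \eqref{eq:H2} is the restricted Lipschitz property of \cite{TAG}. An orthogonal projection onto a closed set has it with $\beta_j=2$. Taking $\eta_j>0$ allows inexact projections. No continuity is assumed.

Condition \eqref{eq:H1} expresses any family of homogeneous quadratic inequalities on secants. In particular, a matrix $B$ has RIC $\delta$ on $\Sigma_j$ if $\|(I-B)v\|\le\delta\|v\|$ for all $v\in\Sigma_j-\Sigma_j$. This is \eqref{eq:H1} for the cone
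\begin{equation}
\cY(B,\delta)=\{Y\succeq0:\ \tr\big((I-B)Y(I-B)^T\big)\le\delta^2\tr Y\}.
\end{equation}

\begin{definition}[Black-box algorithm]
A black-box algorithm knows the set-up, $d$ and $y$. It evaluates the maps $P_j$ at points of its choice, adaptively and possibly at random, and returns an estimate of $\hat x$. Only these calls are counted.
\end{definition}

\begin{definition}[Error level and critical rate]
For an $N\times N$ matrix $\Gamma$, write $\Gamma_j=L_j\Gamma L_j^T$. For $t>0$, let $\cE(t)\in[0,\infty]$ be the supremum of $\sqrt{\tr\Gamma}$ over all $\Gamma\succeq0$ and $Y_j\in\cY_j$ such that
\begin{equation}\label{eq:prog}
\tr(A\Gamma A^T)\le\sigma^2,\qquad Y_j\succeq\Gamma_j,\qquad \tr Y_j\le t^2\beta_j^2\tr\Gamma_j+\eta_j^2\qquad(1\le j\le J).
\end{equation}
The function $\cE(t)$ is nondecreasing. We set
\[
\cE=\cE(1),\qquad \cE^-=\lim_{t\uparrow1}\cE(t),\qquad r^*=\inf\{r>0:\cE(1/r)<\infty\}.
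\]
The set-up is strictly feasible if, for $t=1$, some solution of \eqref{eq:prog} makes the last inequality strict for every $j$.
\end{definition}

One can read $\Gamma$ as the Gram matrix of the part of $\hat x$ that is still unknown, and $Y_j$ as that of the error made by $P_j$. The inequality $Y_j\succeq\Gamma_j$ says that this error is large enough to hide the unknown part.

Strict feasibility holds if all $\eta_j>0$: take $\Gamma=0$ and $Y_j=0$. It also holds if $\sigma>0$, all $\beta_j>1$, and some $\Gamma\succeq0$ has $\Gamma_j\in\cY_j\setminus\{0\}$ for every $j$: scale $\Gamma$ down and take $Y_j=\Gamma_j$.

We call \emph{obstruction at level $t$} a solution of \eqref{eq:prog} with $\Gamma\ne0$ and with $\sigma$ and all $\eta_j$ replaced by $0$.

\begin{lemma}\label{lem:basic}
We have $\cE(t)=\infty$ if and only if there is an obstruction at level $t$. Moreover, $\cE<\infty$ if and only if $r^*<1$. If $r^*>1$ then $\cE^-=\infty$. If the set-up is strictly feasible then $\cE^-=\cE$.
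\end{lemma}

\begin{proof}
All positive multiples of an obstruction satisfy \eqref{eq:prog}. Conversely, take solutions with $\tr\Gamma\to\infty$ and divide them by $\tr\Gamma$. They become bounded, and any limit point is an obstruction. By the same compactness, the set of levels that have an obstruction is closed in $(0,\infty)$. Hence $\cE(1)<\infty$ implies $\cE(t)<\infty$ for some $t>1$. The claims on $r^*$ follow by monotonicity. Finally, a proper convex combination of a solution and a strict solution for $t=1$ is strict, so it remains a solution for $t$ close to $1$.
\end{proof}

\section{Convergence of RED with several projections}

The weights are multipliers of the program \eqref{eq:prog}.

\begin{lemma}\label{lem:dual}
Suppose $\cE(t)<\kappa<\infty$. There are numbers $\nu,\gamma_j\ge0$ and matrices $K_j\succeq0$ such that
\begin{gather}
H:=\nu A^TA+\sum_jL_j^TK_jL_j\ \succeq\ I+t^2\sum_j\gamma_j\beta_j^2L_j^TL_j,\label{eq:D1}\\
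\ls K_j,Y\rs\le\gamma_j\tr Y\quad\text{for all }Y\in\cY_j,\label{eq:D2}\\
\kappa_0^2:=\nu\sigma^2+\sum_j\gamma_j\eta_j^2\le\kappa^2.\label{eq:D3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the compact convex set of all $(\Gamma,(Y_j)_j,s)$ with $\Gamma\succeq0$, $Y_j\in\cY_j$, $s\ge0$ and $\tr\Gamma+\sum_j\tr Y_j+s=1$. Consider the linear map
\[
\Psi(\Gamma,(Y_j)_j,s)=\Big(\tr\Gamma-\kappa^2s,\ s\sigma^2-\tr(A\Gamma A^T),\ (Y_j-\Gamma_j)_j,\ (t^2\beta_j^2\tr\Gamma_j+s\eta_j^2-\tr Y_j)_j\Big).
\]
Let $\mathcal K$ be the self-dual cone where all these components are nonnegative or positive semidefinite.

Suppose that $\Psi$ sends a point of $\mathcal C$ into $\mathcal K$. If $s>0$, division by $s$ gives a solution of \eqref{eq:prog} with $\tr\Gamma\ge\kappa^2$. If $s=0$, then $\Gamma\ne0$, since otherwise all $Y_j$ would vanish too, and we have an obstruction. Both cases contradict $\cE(t)<\kappa$.

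Thus $\Psi(\mathcal C)$ and $\mathcal K$ can be strictly separated: there is $\phi=(a,\nu,(K_j)_j,(\gamma_j)_j)\in\mathcal K$ with $\ls\phi,\Psi\rs<0$ on $\mathcal C$. By compactness we may increase $a$ slightly, and then rescale $\phi$ so that $a=1$. By homogeneity, for all $\Gamma\succeq0$, $Y_j\in\cY_j$ and $s\ge0$,
\[
\Big\ls I+t^2\sum_j\gamma_j\beta_j^2L_j^TL_j-H,\ \Gamma\Big\rs+\sum_j\ls K_j-\gamma_jI,Y_j\rs+s(\kappa_0^2-\kappa^2)\le0.
\]
Setting all variables but one to zero gives the three claims.
\end{proof}

We also consider an online form of \eqref{eq:RED}. The correction applied to $x_n$ is a sum of $m+J$ terms, one for each row of $A$ and one for each prior. Online RED applies only one of them at each step, chosen uniformly and independently at random.

\begin{theorem}\label{th:RED}
Suppose $\cE<\kappa<\infty$. There are $\mu\ge0$, $\Lambda_j\succeq0$ and $\tau\in(0,1]$, depending only on the set-up and on $\kappa$, such that for every $d$, every instance and every $x_0$, the iterations \eqref{eq:RED} satisfy
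\begin{equation}\label{eq:main}
\|x_n-\hat x\|^2\le(1-\tau)^n\|x_0-\hat x\|^2+\kappa^2 .
\end{equation}
Online RED satisfies \eqref{eq:main} in expectation, with $\tau/(m+J)$ in place of $\tau$. If $\sigma$ and all $\eta_j$ vanish, the term $\kappa^2$ can be removed.
\end{theorem}

\begin{proof}
We first take the multipliers of Lemma~\ref{lem:dual} at any level $t$ with $\cE(t)<\infty$. For a point $x$, put $h=x-\hat x$ and $q_j=P_j(L_jx)-L_j\hat x$, and stack
\[
\Phi=\begin{pmatrix}\sqrt\nu\,A\\ (K_j^{1/2}L_j)_j\end{pmatrix},\qquad
w=\begin{pmatrix}\sqrt\nu\,e\\ (K_j^{1/2}q_j)_j\end{pmatrix}.
\]
Then $\Phi^T\Phi=H$. Since $q_j\in\Sigma_j-\Sigma_j$, conditions \eqref{eq:H1}, \eqref{eq:D2} and \eqref{eq:H2} give
\[
\|K_j^{1/2}q_j\|^2=\ls K_j,q_jq_j^T\rs\le\gamma_j\|q_j\|^2\le\gamma_j\big(\beta_j^2\|L_jh\|^2+\eta_j^2\big).
\]
We sum over $j$ and use \eqref{eq:D1}:
\begin{equation}\label{eq:key}
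\|w\|^2\le\kappa_0^2+t^{-2}\big(\|\Phi h\|^2-\|h\|^2\big).
\end{equation}

Now take $t=1$, $\tau=1/\|H\|_{\op}\le1$, $\mu=\tau\nu$ and $\Lambda_j=\tau K_j$. One iteration turns $h$ into $h^+=h-\tau\Phi^T(\Phi h-w)$. As $\tau\|\Phi\|_{\op}^2\le1$,
\begin{equation}\label{eq:step}
\|h^+\|^2\le\|h\|^2-2\tau\ls\Phi h,\Phi h-w\rs+\tau\|\Phi h-w\|^2=\|h\|^2-\tau\big(\|\Phi h\|^2-\|w\|^2\big).
\end{equation}
With \eqref{eq:key}, we get $\|h^+\|^2\le(1-\tau)\|h\|^2+\tau\kappa_0^2$. Induction and \eqref{eq:D3} give \eqref{eq:main}. If $\sigma$ and all $\eta_j$ vanish, then $\kappa_0=0$.

For online RED, \eqref{eq:step} holds with $\Phi$ and $w$ replaced by the selected block of rows. Averaging over the $m+J$ blocks gives the same recursion with $\tau/(m+J)$.
\end{proof}

The step $\tau$ may be small. The fixed-point form of RED \cite{REM} avoids this by solving a least-squares problem at each iteration:
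\begin{equation}\label{eq:FP}
x_{n+1}=\arg\min_x\ \mu\|Ax-y\|^2+\sum_j\big\|\Lambda_j^{1/2}\big(L_jx-P_j(L_jx_n)\big)\big\|^2 .
\end{equation}

\begin{theorem}\label{th:FP}
Suppose $r^*<r<1$. There are weights and a constant $C$, depending only on the set-up and on $r$, and independent of $\sigma$ and the $\eta_j$, such that on every instance the iterations \eqref{eq:FP} satisfy
\[
\|x_n-\hat x\|\le C\big(r^n\|x_0-\hat x\|+\sigma+\max_j\eta_j\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:dual} with $t=1/r$ and with $\sigma$ and all $\eta_j$ replaced by $0$. Take $\mu=\nu$ and $\Lambda_j=K_j$. Inequality \eqref{eq:key} uses only \eqref{eq:D1} and \eqref{eq:D2}, so it holds with $\kappa_0$ computed from the actual $\sigma$ and $\eta_j$. The minimizer in \eqref{eq:FP} is unique because $H\succeq I$, and $\Phi h^+$ is the orthogonal projection of $w$ onto the range of $\Phi$. Hence $\|\Phi h^+\|^2\le\|w\|^2\le r^2\|\Phi h\|^2+\kappa_0^2$. Using $H\succeq I$ again,
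\[
\|x_n-\hat x\|^2\le r^{2n}\|H\|_{\op}\|x_0-\hat x\|^2+\kappa_0^2/(1-r^2).\qedhere
\]
\end{proof}

Consider the hypotheses used for GPGD in \cite{TA}: $J=1$, $L_1=I$, $\eta_1=0$, $\cY_1=\cY(\mu_0A^TA,\delta)$ and $\delta\beta<1$. With $M=I-\mu_0A^TA$, a solution of \eqref{eq:prog} has $\tr(M\Gamma M)\le(t\delta\beta)^2\tr\Gamma$. By the Cauchy--Schwarz inequality, $\tr(M\Gamma)\le t\delta\beta\tr\Gamma$. Therefore
\[
r^*\le\delta\beta\qquad\text{and}\qquad\cE\le\sigma\sqrt{\mu_0/(1-\delta\beta)} .
\]
So \eqref{eq:FP} comes arbitrarily close to the rate guaranteed for GPGD. The noise bound of \eqref{eq:RED} grows like $(1-\delta\beta)^{-1/2}$, against $(1-\delta\beta)^{-1}$ in \cite{TA}.

\section{On the optimality of RED}

Any solution of \eqref{eq:prog} with $t<1$ can be turned into projections that reveal nothing about the signal.

\begin{theorem}\label{th:lower}
Let $0\le\kappa<\cE^-$. There is $c>0$ such that the following holds for all large $d$. For every black-box algorithm making at most $\exp(cd)$ calls, there is an instance with $d$ channels on which the output $x$ satisfies
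\[
\|x-\hat x\|>\kappa
\]
with probability at least $1-\exp(-cd)$. In this instance every $\Sigma_j$ is a line segment, and $\|\hat x\|\le\cE$ does not depend on $d$.
\end{theorem}

\begin{proof}
Choose $t<1$ and a solution $(\Gamma,(Y_j)_j)$ of \eqref{eq:prog} with $\tr\Gamma>\kappa^2$. Moving $t$ closer to $1$, we may assume $t^2\tr\Gamma>\kappa^2$. Put $\varepsilon=\sqrt{1-t^2}$.

\emph{The models.} Let $\ell=\lfloor(d-\max_jN_j)/N\rfloor$. Split the channels into $\ell$ groups of $N$ channels and a remainder of at least $\max_jN_j$ channels. For independent uniform signs $\xi_1,\dots,\xi_\ell$, set
\[
\hat x=\ell^{-1/2}\big[\xi_1\Gamma^{1/2},\dots,\xi_\ell\Gamma^{1/2},0\big],\qquad a_j=L_j\hat x,\qquad y=0 .
\]
Then $\hat x\hat x^T=\Gamma$, so $\|y-A\hat x\|\le\sigma$. Fix deterministic matrices $b_j$, supported on the remainder, with $b_jb_j^T=Y_j-\Gamma_j$. Let $\Sigma_j$ be the segment $[b_j,a_j]$. Since $a_jb_j^T=0$, we have $(a_j-b_j)(a_j-b_j)^T=Y_j$, and \eqref{eq:H1} holds.

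\emph{The projections.} Let $z'$ denote $z$ with its remainder channels set to zero. We say that $z$ \emph{misses} $a$ if $\ls z',a\rs\le\varepsilon\|z'\|\|a\|$. In that case, for all $s\ge0$,
\begin{equation}\label{eq:miss}
\|z'-sa\|^2\ge\|z'\|^2-2s\varepsilon\|z'\|\|a\|+s^2\|a\|^2\ge s^2t^2\|a\|^2 .
\end{equation}
Define $P_j(z)=b_j$ if $z$ misses $a_j$. Otherwise, let $P_j(z)$ be the orthogonal projection of $z$ onto $\Sigma_j$. In the second case \eqref{eq:H2} holds because $\Sigma_j$ is convex and $\beta_j\ge1$. In the first case, let $u=b_j+s(a_j-b_j)$ with $s\in[0,1]$. Then $u'=sa_j$ and $\|a_j\|^2=\tr\Gamma_j$, so \eqref{eq:prog} and \eqref{eq:miss} give
\[
\|b_j-u\|^2=s^2\tr Y_j\le\beta_j^2s^2t^2\|a_j\|^2+\eta_j^2\le\beta_j^2\|z-u\|^2+\eta_j^2 .
\]
We thus have an instance for every choice of signs.

\emph{The queries.} Let $L$ be one of the $L_j$ or the identity. Let $z$ be a fixed matrix, with groups of channels $z_1,\dots,z_\ell$. Then
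\[
\ls z',L\hat x\rs=\sum_{i=1}^{\ell}\xi_i\,\ell^{-1/2}\ls z_i,L\Gamma^{1/2}\rs .
\]
The squares of the coefficients sum to at most $\|z'\|^2\|L\Gamma^{1/2}\|^2/\ell$, and $\|L\Gamma^{1/2}\|=\|L\hat x\|$. By Hoeffding's inequality, $z$ misses $L\hat x$ with probability at least $1-\exp(-\varepsilon^2\ell/2)$.

Run the algorithm with $y=0$, answering $b_j$ to each call of $P_j$. Its queries, at most $T$ in number, and its output $x$ are then independent of the signs. With probability at least $1-(T+1)\exp(-\varepsilon^2\ell/2)$, each query misses the corresponding $a_j$, and $x$ misses $\hat x$. On this event, the run coincides with the run on the actual instance, and \eqref{eq:miss} gives
\[
\|x-\hat x\|\ge\|x'-\hat x\|\ge t\|\hat x\|>\kappa .
\]
For large $d$ we have $\ell\ge d/(2N)$. With $c=\varepsilon^2/(9N)$ and $T\le\exp(cd)$, the exceptional probability is then at most $\exp(-cd)$ for large $d$. This holds on average over the signs, hence for one choice of them.
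\end{proof}

Suppose that the set-up is strictly feasible with $\cE<\infty$, and consider signals of norm at most $R$, for a fixed $R\ge\cE$. RED started at $0$ guarantees any error above $\cE$ with a number of calls independent of $d$. Any error below $\cE$ requires exponentially many calls. In this sense $\cE$ is the exact minimax error.

When $r^*>1$, Theorem~\ref{th:lower} applies to every $\kappa$, even without noise. The difficulty can be purely computational. Indeed, if $h\ne0$ belongs to $(\Sigma-\Sigma)\cap\ker A$, then $\Gamma=hh^T$ and $Y_j=\Gamma_j$ show that $r^*\ge\min_j\beta_j$. So for $1<r^*<\min_j\beta_j$, noiseless observations determine $\hat x$ in every instance, but no efficient black-box algorithm always finds it.

With one RIC per prior, the condition $r^*<1$ is a linear matrix inequality.

\begin{proposition}\label{prop:RIC}
Suppose $\eta_j=0$ and $\cY_j=\cY(B_j,\delta_j)$, where the smallest singular value $s_j$ of $I-B_j$ is at most $\delta_j$. Put
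\[
M_j=(I-B_j)^T(I-B_j)-s_j^2I,\qquad G_j=L_j^T\big(M_j-\beta_j^2(\delta_j^2-s_j^2)I\big)L_j .
\]
Then
\[
\cE^2=\sup\{\tr\Gamma:\ \Gamma\succeq0,\ \tr(A\Gamma A^T)\le\sigma^2,\ \ls G_j,\Gamma\rs\le0\text{ for all }j\}.
\]
Moreover, $r^*<1$ if and only if $\sum_j\lambda_jG_j$ is positive definite on $\ker A$ for some $\lambda_j\ge0$.
\end{proposition}

\begin{proof}
The cone $\cY_j$ is defined by $\ls M_j,Y\rs\le(\delta_j^2-s_j^2)\tr Y$, and $M_j\succeq0$ is singular. A solution of \eqref{eq:prog} with $t=1$ has $\ls M_j,\Gamma_j\rs\le\ls M_j,Y_j\rs\le\beta_j^2(\delta_j^2-s_j^2)\tr\Gamma_j$, that is, $\ls G_j,\Gamma\rs\le0$. Conversely, if this holds, take $Y_j=\Gamma_j+(\beta_j^2-1)(\tr\Gamma_j)uu^T$ with $u$ a unit vector of $\ker M_j$.

By Lemma~\ref{lem:basic}, $r^*<1$ therefore means that $\max_j\ls G_j,\Gamma\rs>0$ for every $\Gamma\succeq0$ of trace one with $A\Gamma=0$. The minimax theorem gives the last claim.
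\end{proof}

\section{On the convergence of RED with scalar weights}

We now keep the classical weights $\Lambda_j=\lambda_jI$. The hypothesis is that of \cite{TAG}, imposed on each prior separately, with the preceding priors counted as additional measurements. The weights decrease geometrically, like those used heuristically for video completion in \cite{WSI}.

\begin{theorem}\label{th:scalar}
Put $L_0=A$. Suppose that $\bigcap_{j=0}^J\ker L_j=\{0\}$ and that all $\eta_j=0$. Suppose that for each $j\ge1$ there is a matrix $A_j$ such that
\[
A_jL_j=0\ \text{ on }\bigcap_{0\le i<j}\ker L_i,\qquad \cY_j\subset\cY(A_j^TA_j,\delta_j),
\]
and that $\theta:=\max_j\delta_j\beta_j<1$. Then $r^*\le\theta$. Moreover, there are scalars $\mu,\lambda_j>0$, $r<1$ and $C$, depending only on the set-up, such that \eqref{eq:RED} with $\Lambda_j=\lambda_jI$ satisfies, on every instance,
\[
\|x_n-\hat x\|\le r^n\|x_0-\hat x\|+C\|e\| .
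\]
\end{theorem}

\begin{proof}
Put $Q_j=I-A_j^TA_j$. Given an obstruction at level $t$, we have $A\Gamma=0$. Let $j$ be the first index with $L_j\Gamma\ne0$. Then $A_jL_j\Gamma=0$, so
\[
0<\tr\Gamma_j=\tr(Q_j\Gamma_jQ_j)\le\tr(Q_jY_jQ_j)\le\delta_j^2t^2\beta_j^2\tr\Gamma_j .
\]
Hence $t\theta\ge1$, which proves $r^*\le\theta$.

Keep the notation $h,q_j$ of Theorem~\ref{th:RED}, and put $u_j=L_jh$ and $q_0=0$. For $j\ge1$,
\[
\ls u_j,q_j\rs=\ls u_j,Q_jq_j\rs+\ls A_ju_j,A_jq_j\rs\le\theta\|u_j\|^2+\beta_j\|A_j\|_{\op}\|A_ju_j\|\|u_j\| .
\]
By hypothesis, $A_ju_j$ is a linear function of $u_0,\dots,u_{j-1}$. With $a=(1-\theta)/2$, Young's inequality gives a constant $b$ such that
\[
\ls u_j,u_j-q_j\rs\ge a\|u_j\|^2-b\sum_{i<j}\|u_i\|^2\qquad(0\le j\le J).
\]
Choose $\varepsilon\in(0,1)$ with $b\varepsilon/(1-\varepsilon)\le a/2$, and let $F=\sum_{j=0}^J\varepsilon^jL_j^T(u_j-q_j)$. For some constants $0<c<C_1$,
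\[
\ls h,F\rs\ge\frac a2\sum_{j=0}^J\varepsilon^j\|u_j\|^2\ge c\|h\|^2,\qquad\|F\|\le C_1\|h\| .
\]
Take $\mu=c/C_1^2$ and $\lambda_j=\mu\varepsilon^j$. Then $h^+=h-\mu F+\mu A^Te$, and therefore $\|h^+\|\le(1-c^2/C_1^2)^{1/2}\|h\|+\mu\|A^Te\|$. We conclude by induction.
\end{proof}

For $J=1$, $L_1=I$ and $A_1$ a multiple of $A$, this contains the convergence of \eqref{eq:RED1} under $\delta\beta<1$, the other question of \cite{TA}.

As a non-convex example, take $d=1$ and let $\hat x$ be a sum of $k$ sinusoids with arbitrary frequencies. Let the $L_j$ be the sliding windows of length $w=4k\ell+1$, and let $\Sigma_j$ be the closure of the set of windows of such sums. A lemma of Hal\'asz (see \cite{Erd}, which uses it in a similar way) gives a polynomial $g$ of degree at most $\ell$ with $g(0)=1$, $g(1)=0$ and $|g|\le\exp(2/\ell)$ on the unit circle. The difference $v$ of two windows combines at most $4k$ sequences $(\zeta^i)_i$ with $|\zeta|=1$. The coefficients of $p(z)=\prod_\zeta g(\zeta z)$ satisfy
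\[
p_0=1,\qquad \sum_ip_iv_{w-i}=0,\qquad \sum_i|p_i|^2\le\exp(16k/\ell).
\]
By the Cauchy--Schwarz inequality, $|v_w|^2\le(1-\exp(-16k/\ell))\|v\|^2\le(16k/\ell)\|v\|^2$. If $\ell>16k\beta^2$, Theorem~\ref{th:scalar} applies, with $A_j$ erasing the last entry. So RED, with any restricted $\beta$-Lipschitz projections on the windows, recovers $\hat x$ from its first $w-1=O(\beta^2k^2)$ noiseless samples, with no separation condition on the frequencies.

\section{On the comparison with GPGD}\label{sec:GPGD}

In this section all $\eta_j=0$. We begin with inpainting. The operator $A$ erases a non-empty set $U$ of pixels (rows). The $L_j$ extract patches $\Omega_j$ that cover the image. We suppose that all $\beta_j=\beta$ and that the patch models are $\rho$-incoherent:
\[
\cY_j=\{Y\succeq0:\ Y_{ii}\le\rho^2\tr Y\text{ for all }i\},\qquad\text{where }\rho^2|\Omega_j|\ge1 .
\]
For example, a dictionary of binary patches that differ pairwise in at least five pixels has $\rho^2=1/5$. Define
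\[
D=\max_{\emptyset\ne S\subset U}\ \min\{|S\cap\Omega_j|:\ S\cap\Omega_j\ne\emptyset\}.
\]
The maximizing sets $S$ are analogues of the stopping sets of erasure decoding \cite{DPTRU}.

\begin{proposition}\label{prop:patch}
We have $r^*=\beta\min(1,\rho\sqrt D)$. If $r^*<1$, then RED with suitable scalar weights recovers $\hat x$ linearly and stably.
\end{proposition}

\begin{proof}
Put $\alpha=\min(1,\rho^2D)$. Given an obstruction at level $t$, let $S\subset U$ be the support of the diagonal of $\Gamma$. Choose $j$ with $1\le|S\cap\Omega_j|\le D$. Then $0<\tr\Gamma_j\le\alpha\tr Y_j\le\alpha t^2\beta^2\tr\Gamma_j$, so $t\beta\sqrt\alpha\ge1$.

Conversely, let $S$ attain $D$ and let $\Gamma$ be the coordinate projector onto $S$. Put $Y_j=0$ if $k_j:=|S\cap\Omega_j|=0$. Otherwise $k_j\ge D$. We then take $Y_j$ diagonal, with entries $1$ on $S\cap\Omega_j$, entries in $[0,1]$ elsewhere, and trace $\max(k_j,\rho^{-2})\le k_j/\alpha$. This is an obstruction at level $1/(\beta\sqrt\alpha)$.

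If $r^*<1$, then $\beta\rho\sqrt D<1$. By the definition of $D$, the patches can be ordered so that each contains at most $D$ pixels of $U$ not covered by the preceding ones. Apply Theorem~\ref{th:scalar} with $A_j$ erasing these pixels and $\delta_j=\rho\sqrt D$.
\end{proof}

Here the lower bound does not need several channels if $D$ is large. When $r^*>1$, repeat the proof of Theorem~\ref{th:lower} with $d=1$ and $t=1/r^*$. Let $\hat x$ consist of independent signs on $S$, let $z'$ be the restriction of $z$ to $S$, and let the entries of $b_j$ be the square roots of the diagonal of $Y_j-\Gamma_j$. After $T$ calls, the error is at least $t\|\hat x\|$ with probability at least $1-(T+1)\exp(-(1-t^2)D/2)$.

Take all $w\times w$ patches of a square image, and observe at least its first $w-1$ rows and columns. Then $D=1$. Indeed, a pixel $(i_1,i_2)$ of $S$ minimizing $i_1+i_2$ is the only pixel of $S$ in the patch of which it is the lower right corner. If $\rho\beta<1$, fewer than $2w\sqrt N$ pixels therefore suffice, and the rate in Theorem~\ref{th:FP} does not depend on the hole. The constant $C$ and the level $\cE$ do depend on it, and may be very large.

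We turn to multiscale priors. The rows of $x$ are now frequency bands, ordered from coarse to fine, and $A$ keeps the first $m\ge1$ of them. There is one prior for each $j=m+1,\dots,N$, where $L_j$ keeps the first $j$ bands. The only hypothesis on $\Sigma_j$ is that the last band of any secant $v$ has norm at most $\delta_j\|v\|$.

\begin{proposition}\label{prop:scale}
If $\sigma>0$, $\beta_j>1$ and $\delta_j\beta_j<1$ for all $j$, then
\[
\cE^-=\cE=\sigma\prod_{j=m+1}^N(1-\delta_j^2\beta_j^2)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $T_j$ be the sum of the first $j$ diagonal entries of $\Gamma$. In Proposition~\ref{prop:RIC} we have $s_j=0$, and the constraints read $T_m\le\sigma^2$ and $(1-\delta_j^2\beta_j^2)T_j\le T_{j-1}$. A diagonal $\Gamma$ attains all of them. A small nonzero $\Gamma$ supported on the first band, with $Y_j=\Gamma_j$, shows strict feasibility.
\end{proof}

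Secants whose energy is spread evenly over the bands correspond to $\delta_j^2=1/j$. For $\beta_j=\beta$ and $m\ge2\beta^2$, the minimax error is then $\sigma(N/m)^{\beta^2/2}$, up to factors depending only on $\beta$. With a prior at every scale, the restricted Lipschitz constant no longer limits the ratio $N/m$. It sets the exponent of the noise amplification.

In both examples (with $\delta_j^2=1/j$ in the second), let us keep the hypotheses on secants but replace the $P_j$ by one restricted $\beta$-Lipschitz projection onto the whole model, as GPGD requires. The cone of this new set-up, $\{Y\succeq0:L_jYL_j^T\in\cY_j\text{ for all }j\}$, contains $I$. Taking $Y=I$ and $\Gamma$ the projector onto $\ker A$ gives $r^*\ge\beta\sqrt{1-m/N}$. By Theorem~\ref{th:lower}, every efficient black-box algorithm then needs $m\ge(1-\beta^{-2})N$.

That argument uses a worst-case projection. Our last result shows that even a well chosen one may not save GPGD. We write $\mathbf e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

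\begin{proposition}\label{prop:GPGD}
Let $d=1$, $N\ge6$ and $e=0$. Let the $L_j$ be the sliding windows of length six, let $\Sigma_j=\bR\mathbf e_1\cup\{\mathbf 1\}\subset\bR^6$, and let $A$ keep the first five entries.
\begin{enumerate}
\item With orthogonal projections onto the $\Sigma_j$ and suitable scalar weights, RED converges linearly to every $\hat x\in\Sigma$ from every $x_0$.
\item Let $P$ be any map into $\Sigma$ with restricted Lipschitz constant $\beta\le\sqrt{(N-1)/20}$, and let $\hat x=0$. For every $\mu\in\bR$, there is an $x_0$ from which GPGD does not converge to $\hat x$.
\end{enumerate}
\end{proposition}

\begin{proof}
The secants of $\Sigma_j$ are $s\mathbf e_1$ and $\pm(\mathbf 1-s\mathbf e_1)$ with $s\in\bR$. They satisfy $|v_6|\le\|v\|/\sqrt5$. Theorem~\ref{th:scalar} applies with $A_j$ erasing the last entry and $\theta=2/\sqrt5$.

If one window of $x\in\Sigma$ equals $\mathbf 1$, so do its neighbours. Hence $\Sigma=\bR\mathbf e_1\cup\{\mathbf 1\}\subset\bR^N$. The restricted Lipschitz property forces $P$ to fix $\Sigma$ pointwise. If $|1-\mu|\ge1$, then $x_0=\mathbf e_1$ gives $x_n=(1-\mu)^n\mathbf e_1$, which does not tend to $0$. If $0<\mu<2$, take $x_0=(I-\mu A^TA)\mathbf 1$. Then
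\[
\|P(x_0)-\mathbf 1\|\le\beta\mu\sqrt5<\sqrt{N-1}=\operatorname{dist}(\mathbf 1,\bR\mathbf e_1).
\]
So $P(x_0)=\mathbf 1$, and $x_0\ne0$ is a fixed point of \eqref{eq:GPGD}.
\end{proof}

For $N\ge81$, the second statement includes the orthogonal projection onto $\Sigma$.

Several questions remain open. We have shown that the error $\cE$ is optimal, but not that the rate $r^*$ is. For which set-ups do scalar weights attain $\cE$, and can good weights be learned without knowing the cones $\cY_j$? Finally, exact orthogonal projections carry more information than \eqref{eq:H2}, and Theorem~\ref{th:lower} does not cover them. What is the minimax error with several such projections?

\end{document}
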